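\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\title{An Elementary Proof of the Local Convergence of Stochastic Gradient Descent near Non-Isolated Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ko and Li states that stochastic gradient descent, started near a compact set of minima, stays nearby with an explicit probability and then converges. We give a short proof, with the same hypotheses and constants, that uses no martingale theory. Stability follows from a recursion for one sequence of numbers. Convergence to the set follows from the triangle inequality, because the steps taken away from the minima have finite total length. The original statement also asserts convergence to a single point of the set. We show by a smooth planar counterexample that this assertion is false in general, and we prove it when the set is totally disconnected. The accompanying concentration inequalities follow from the same estimates.
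\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a loss $f(\bs{x})=\E[f(\bs{x};\omega)]$ using sampled gradients. With learning rates $a_n$ and sampling errors $\bs{\xi}_n$, the iteration is
\begin{equation}\label{sgd}
\bs{x}_{n+1}=\bs{x}_n-a_n\big(\nabla f(\bs{x}_n)+\bs{\xi}_n\big).
\end{equation}

For a non-convex loss, useful hypotheses often hold only near the minima. An analysis must then show both that the iterates stay in that region and that they converge. Local results are available for isolated minima \cite{MHKC}, for manifolds of minima \cite{FGJ}, and under gradient domination \cite{WKAD}. Ko and Li \cite{KL} allow an arbitrary compact set $\X$ of global minima. Their only geometric hypothesis is that, near $\X$, the negative gradient makes a non-obtuse angle with the direction to each nearest point of $\X$. Their main theorem \cite[Theorem 3.1]{KL} bounds the probability of leaving a neighborhood of $\X$ and, under the strict form of the hypothesis, asserts convergence of the paths that stay.\footnote{All statements and numbers quoted from \cite{KL} refer to its arXiv version.}

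The proof in \cite{KL} applies a maximal inequality to a stopped and perturbed Lyapunov function, following \cite{KY}, and then imports a general convergence theorem from \cite{PZT}. Two general methods can replace the imported theorem and give convergence to $\X$, once the process has been stopped. The classical one is the Robbins--Siegmund theorem \cite{RS}, which rests on martingale convergence. The most elementary one we know is due to Neri, Pischke and Powell \cite[Theorems 2.8 and 3.4]{NPP}; see \cite{PP} for non-unique solutions. It finds late times at which the error is small in mean, and applies Ville's maximal inequality to an auxiliary supermartingale from those times on.

This paper has two aims: to prove the theorem without these tools, and to settle in which sense the convergence holds. Table \ref{tab} compares the arguments.

\begin{table}[ht]
\centering
{\footnotesize
\begin{tabular}{|p{3.6cm}|p{4.8cm}|p{6cm}|}
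\hline
Approach & Stability & Convergence\\
\hline
Ko--Li \cite{KL} & stopped supermartingale and maximal inequality & theorem quoted from \cite{PZT}, then an argument by contradiction\\
\hline
Using \cite{RS} & as above & convergence theorem for almost supermartingales\\
\hline
Using \cite{NPP} & as above & smallness in mean along a subsequence, then the maximal inequality at late times\\
\hline
This work & one scalar recursion & one non-negative series with finite mean, then the triangle inequality\\
\hline
\end{tabular}}
\caption{Ingredients of the proofs of local stability and convergence.}\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove the stability bound of \cite{KL}, with its exact constant, and the almost sure convergence of stable paths to $\X$ (Theorem \ref{main}). The almost sure statement comes from the fact that a non-negative random variable with finite mean is finite.
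\item We show that a stable path can accumulate at every point of a segment of minima (Proposition \ref{counter}). So the existence of a single limit point, which is part of the statement in \cite{KL}, cannot be proved under its hypotheses.
\item We recover the concentration inequalities of \cite[Theorem 3.2]{KL}, with a sum improved to a maximum and without the restrictions on the size of the learning rate (Theorem \ref{conc}).
\end{itemize}

Several ingredients are borrowed. The one-step inequality and the weights $b_n$ are those of \cite{KL}. Our recursion is the first-exit argument behind Kushner's bound \cite{Kushner}, written for expectations and with the overshoot discarded. Restricting expectations to the event of no exit is common; see \cite{FGJ,MHKC,PZT}. Upgrading a lower limit to a limit by controlling excursions is also a familiar device \cite{AIS,BT,LM}. The simplification here is that the steps taken away from $\X$ are \emph{absolutely} summable, noise included, so the excursions can be controlled without using any cancellation in the noise. Finally, it is well known that descent trajectories of smooth functions can spiral without converging \cite{Curry,AMA}. Our example shows that non-convergence occurs under all the hypotheses of \cite{KL}.

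\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product on $\R^d$, and $\I_A$ for the indicator of an event $A$. Let $f^*$ be the minimum of $f$ and let $\X$ be a non-empty compact set of global minima. For $r>0$, put
\[
N_r(\X):=\{\bs{x}:\dist(\bs{x},\X)\le r\},\qquad
\Pi_{\X}(\bs{x}):=\{\bs{z}\in\X:\|\bs{x}-\bs{z}\|=\dist(\bs{x},\X)\}.
\]
The initial point $\bs{x}_1\in N_r(\X)$ is fixed. If it is random, all statements hold conditionally on it. The $\sigma$-algebra $\F_n$ is generated by the samples used to compute $\bs{x}_2,\dots,\bs{x}_n$.

\begin{defn}[Stable Path]
Let $E_n:=\{\bs{x}_1,\dots,\bs{x}_n\in N_r(\X)\}$ and $E_\infty:=\bigcap_nE_n$. The realizations in $E_\infty$ are called stable paths.
\end{defn}

\subsection{Assumptions}

The assumptions are those of \cite{KL}. The error $\bs{\xi}_n$ is the average of $\bs{\xi}(\bs{x}_n,\omega)$ over a batch of $I$ independent samples $\omega$, drawn independently of $\F_n$.

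\begin{assumption}\label{as1}
On each compact set $K$, the gradient $\nabla f$ has a Lipschitz constant $L_K$.
\end{assumption}

\begin{assumption}\label{as2}
We have $\E[\bs{\xi}(\bs{x},\omega)]=0$ for every $\bs{x}$. For each compact set $K$ there is $\sigma_K>0$ with $\E\|\bs{\xi}(\bs{x},\omega)\|^2\le\sigma_K$ for all $\bs{x}\in K$.
\end{assumption}

\begin{assumption}\label{as3}
The $a_n$ are positive numbers with $\sum_na_n=\infty$ and $\sum_na_n^2<\infty$.
\end{assumption}

We write $L_r$ and $\sigma_r$ for the constants of $K=N_r(\X)$.

\section{Stochastic Gradient Descent under the Non-Negative Support Condition}

We first recall the geometric conditions and then state the results.

\subsection{Local Convexity Conditions}

The main hypothesis is the non-negative support (NNS) condition of \cite{KL}.

\begin{assumption}\label{as4}
There is a function $h:N_r(\X)\to[0,\infty)$ with
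\[
(\nabla f(\bs{x}),\bs{x}-\bs{z})\ge h(\bs{x})\qquad\text{for all }\bs{x}\in N_r(\X),\ \bs{z}\in\Pi_{\X}(\bs{x}).
\]
\end{assumption}

The function $h$ need not be continuous, and the nearest point need not be unique. The local restricted secant inequality (LRSI) is the case $h=\mu\dist(\cdot,\X)^2$ with $\mu>0$. Weak quasar-convexity (WQC) is the case $h=\zeta(f-f^*)$ with $0<\zeta\le1$.

A third condition comes from \cite{FGJ} and is called HCPRC in \cite{KL}. It requires that $f$ be $C^3$ on an open set $U$, that the global minima in $U$ form a compact $C^2$ submanifold $\X$ without boundary of dimension $\mathfrak{d}<d$, and that $\nabla^2f$ have rank $d-\mathfrak{d}$ on $\X$. The following implication is known from \cite{FGJ}. We include its proof in the Appendix.

\begin{prop}\label{hess}
HCPRC implies LRSI on $N_r(\X)$ for all sufficiently small $r$.
\end{prop}

\subsection{Main Results on Stability and Convergence}

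Define
\begin{equation}\label{const}
b_n:=\prod_{j=1}^{n-1}(1+L_r^2a_j^2),\qquad
R_N:=\dist(\bs{x}_1,\X)^2+\frac{\sigma_r}{I}\sum_{n=1}^{N-1}\frac{a_n^2}{b_{n+1}},\qquad
C_N:=\frac{b_NR_N}{r^2}.
\end{equation}
By Assumption \ref{as3}, these sequences increase to finite limits $b_\infty$, $R_\infty$ and $C_\infty$.

\begin{theorem}[Stability and Almost Sure Convergence]\label{main}
Under Assumptions \ref{as1}--\ref{as3} and \ref{as4}, the iteration \eqref{sgd} has the following properties.
\begin{itemize}
\item[(i)] $\PP(E_N)\ge1-C_N$ for $1\le N\le\infty$.
\item[(ii)] Suppose that $h>0$ on $N_r(\X)\setminus\X$. Then, almost surely on $E_\infty$,
\begin{equation}\label{conv}
\dist(\bs{x}_n,\X)\to0,\qquad f(\bs{x}_n)\to f^*,
\end{equation}
and the accumulation points of $\{\bs{x}_n\}$ form a non-empty connected subset of $\X$. If $\X$ is totally disconnected, for instance finite, then $\bs{x}_n$ converges to a point of $\X$.
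\end{itemize}
In particular, under the hypothesis of (ii), its conclusions hold with probability at least $1-C_\infty$.
\end{theorem}

In \cite{KL}, the conclusion of (ii) is written as $\lim_n\bs{x}_n=\bs{x}$ with $f(\bs{x})=f^*$, for every compact $\X$. The next result shows that this has to be replaced by \eqref{conv}.

\begin{prop}[A Stable Path without a Limit]\label{counter}
Let $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ for $t\le0$. Let $\psi$ be a non-decreasing $C^\infty$ function equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
\begin{equation}\label{example}
f(u,y):=\phi(y^2)+\phi(u^2-1)+\sum_{j=1}^\infty\frac{\psi(4^jy)}{j!}\big(u-(-1)^j\big)^2 .
\end{equation}
\begin{itemize}
\item[(i)] The function $f$ is $C^\infty$ and its set of global minima is $\X=[-1,1]\times\{0\}$. Assumption \ref{as4} holds for every $r$, with a continuous $h$ that is positive off $\X$.
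\item[(ii)] Take $r=2$, a Lipschitz constant $L_r\ge1$, zero noise and $\bs{x}_1=(0,1)$. For any learning rates $a_n\le1/(4L_r)$ satisfying Assumption \ref{as3}, the path is stable and accumulates at every point of $\X$.
\end{itemize}
\end{prop}

\begin{rem}
The path in this example descends very slowly through a sequence of horizontal strips, which pull it alternately to the left and to the right. The proof is in the Appendix. When $\sum_na_n^2$ is small, $C_\infty$ is close to $\frac14$, while the probability that $\lim_n\bs{x}_n$ exists is $0$. Hence the single-limit assertion fails both in part (ii) of \cite[Theorem 3.1]{KL} and in its concluding inequality. That assertion enters through \cite[Lemma 4.3]{KL}, attributed there to \cite{PZT}, which says that paths confined to a compact set converge almost surely. The example also refutes that lemma in the form quoted in \cite{KL}.
\end{rem}

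For the concentration inequalities we take $h$ to be Borel measurable and set $h=+\infty$ outside $N_r(\X)$. This is the extension that makes the event below largest.

\begin{theorem}[Concentration Inequalities]\label{conc}
Let Assumptions \ref{as1}--\ref{as3} and \ref{as4} hold, and put $S_N:=\sum_{n=1}^Na_n/b_{n+1}$. For every $\epsilon>0$,
\begin{equation}\label{conch}
\PP\Big\{\min_{1\le n\le N}h(\bs{x}_n)>\epsilon\Big\}\le\max\Big\{\frac{R_{N+1}}{2\epsilon S_N},\,C_{N+1}\Big\}.
\end{equation}
Moreover, let $a_n=a/n^\beta$ with $a>0$ and $\beta\in(\frac12,1)$.
\begin{itemize}
\item[(i)] Under WQC,
\[
\PP\Big\{\min_{1\le n\le N}f(\bs{x}_n)-f^*>\epsilon\Big\}\le\max\Big\{\frac{b_\infty R_\infty}{2\zeta a\,\epsilon N^{1-\beta}},\,C_{N+1}\Big\}.
\]
\item[(ii)] Under LRSI, or under HCPRC with $r$ as in Proposition \ref{hess},
\[
\PP\{f(\bs{x}_N)-f^*>\epsilon\}\le\mathcal{O}\Big(\frac1{\epsilon N^\beta}\Big)+C_N .
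\]
\end{itemize}
\end{theorem}

\begin{rem}
The bound in \cite[Theorem 3.2]{KL} is the sum of the two terms in \eqref{conch}. In the HCPRC case, the proof in \cite{KL} also works on a neighborhood where LRSI holds.
\end{rem}

\section{Convergence Analysis}

This section contains the complete proofs of both theorems.

\subsection{Distances and Step Lengths}

We abbreviate
\[
d_n:=\dist(\bs{x}_n,\X),\qquad \ell_n:=\|\bs{x}_{n+1}-\bs{x}_n\|,\qquad s:=\sigma_r/I,\qquad \kappa:=(L_r^2r^2+s)^{1/2}.
\]
In place of $h$ we use the largest admissible support function,
\[
g(\bs{x}):=\min_{\bs{z}\in\Pi_{\X}(\bs{x})}(\nabla f(\bs{x}),\bs{x}-\bs{z})\ \ge\ h(\bs{x})\ \ge\ 0,\qquad\bs{x}\in N_r(\X),
\]
and we set $g=0$ elsewhere.

\subsection{Outline of the Proof}

Charge a path $d_n^2$ as long as it has stayed in $N_r(\X)$, and $r^2$ once it has left. The expected charge satisfies a linear recursion. Summing the recursion bounds the exit probability and the series $\sum_na_n\E[g(\bs{x}_n)\I_{E_n}]$ together.

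The second bound shows that the learning rates spent at distance at least $\delta$ from $\X$, before any exit, have finite expected sum. The $n$-th step has mean length at most $\kappa a_n$, so the steps taken there have finite total length. Late excursions beyond distance $\delta$ are therefore short.

\subsection{Three Elementary Lemmas}

\begin{lemma}\label{compact}
The function $g$ is bounded and Borel measurable. If $h>0$ on $N_r(\X)\setminus\X$, then for each $\delta>0$ there is $c_\delta>0$ such that $g(\bs{x})\ge c_\delta$ whenever $\delta\le\dist(\bs{x},\X)\le r$.
\end{lemma}

\begin{proof}
The pairs $(\bs{x},\bs{z})$ with $\bs{x}\in N_r(\X)$ and $\bs{z}\in\Pi_{\X}(\bs{x})$ form a compact set, on which $(\nabla f(\bs{x}),\bs{x}-\bs{z})$ is continuous. So $g$ is bounded, and each set $\{\bs{x}\in N_r(\X):g(\bs{x})\le t\}$ is compact, being the projection of a compact set. If $h>0$ off $\X$, the continuous function is positive on the compact subset where $\|\bs{x}-\bs{z}\|\ge\delta$, and hence bounded away from zero there.
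\end{proof}

\begin{lemma}\label{step}
On $E_n$,
\begin{align}
\E[\ell_n^2\,|\,\F_n]&\le(L_r^2d_n^2+s)a_n^2\le\kappa^2a_n^2,\label{len}\\
\E[d_{n+1}^2\,|\,\F_n]&\le(1+L_r^2a_n^2)d_n^2-2a_ng(\bs{x}_n)+sa_n^2.\label{drift}
\end{align}
\end{lemma}

\begin{proof}
The new samples are independent of $\F_n$, so we may regard $\bs{x}_n\in N_r(\X)$ as fixed and pick $\bs{z}\in\Pi_{\X}(\bs{x}_n)$. Since $\nabla f(\bs{z})=0$, we have $\|\nabla f(\bs{x}_n)\|\le L_rd_n$. The error $\bs{\xi}_n$ has mean zero and second moment at most $s$, which gives \eqref{len}. For \eqref{drift}, take the mean in
\[
d_{n+1}^2\le\|\bs{x}_{n+1}-\bs{z}\|^2=d_n^2-2a_n\big(\nabla f(\bs{x}_n)+\bs{\xi}_n,\bs{x}_n-\bs{z}\big)+\ell_n^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{key}
For every $N\ge1$,
\begin{equation}\label{master}
\frac{r^2}{b_N}\PP(E_N^c)+2\sum_{n=1}^{N-1}\frac{a_n}{b_{n+1}}\E[g(\bs{x}_n)\I_{E_n}]\le R_N .
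\end{equation}
\end{lemma}

\begin{proof}
Let $w_n:=\E[d_n^2\I_{E_n}]+r^2\PP(E_n^c)$. On $E_n\setminus E_{n+1}$ we have $r^2<d_{n+1}^2$. Together with \eqref{drift}, this gives
\[
w_{n+1}\le\E[d_{n+1}^2\I_{E_n}]+r^2\PP(E_n^c)\le(1+L_r^2a_n^2)w_n-2a_n\E[g(\bs{x}_n)\I_{E_n}]+sa_n^2 .
\]
Divide by $b_{n+1}=(1+L_r^2a_n^2)b_n$, sum over $n<N$, and use $w_1=d_1^2$ and $w_N\ge r^2\PP(E_N^c)$.
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Dropping the sum in \eqref{master} gives $\PP(E_N^c)\le C_N$. The case $N=\infty$ follows by taking the limit.

(ii) Fix $\delta>0$ and let $G_n:=E_n\cap\{d_n\ge\delta\}\in\F_n$. By Lemma \ref{compact} and \eqref{master}, we have $\sum_na_n\PP(G_n)\le b_\infty R_\infty/(2c_\delta)$. By \eqref{len} and the Cauchy--Schwarz inequality, $\E[\ell_n\,|\,\F_n]\le\kappa a_n$ on $E_n$. Hence
\begin{equation}\label{series}
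\E\sum_{n=1}^\infty\Big((a_n+\ell_n)\I_{G_n}+\ell_n^2\I_{E_n}\Big)\le(1+\kappa)\sum_{n=1}^\infty a_n\PP(G_n)+\kappa^2\sum_{n=1}^\infty a_n^2<\infty,
\end{equation}
and the series on the left is finite almost surely.

Consider a stable path on which it is finite. Then $\ell_n\to0$. Also $d_k<\delta$ for infinitely many $k$, because $\sum_na_n=\infty$. For large $n$, let $k=k(n)$ be the last such index before $n$, so that $k(n)\to\infty$. The path lies in $G_j$ for $k<j<n$, and the triangle inequality gives
\[
d_n\le d_k+\sum_{j=k}^{n-1}\ell_j\le\delta+\ell_k+\sum_{j>k}\ell_j\I_{G_j}\longrightarrow\delta\qquad(n\to\infty).
\]
Taking $\delta=1,\frac12,\frac13,\dots$ shows that $d_n\to0$ almost surely on $E_\infty$. Then $f(\bs{x}_n)\to f^*$, since $f$ is uniformly continuous on $N_r(\X)$. This proves \eqref{conv}.

The accumulation points of such a path form a non-empty compact subset of $\X$. Its connectedness follows from $\ell_n\to0$ by Ostrowski's argument \cite{Ostrowski}. Suppose it were the union of two non-empty compact sets at distance $3\eta>0$. The path would eventually stay within $\eta$ of their union, and would come within $\eta$ of each infinitely often. This would require infinitely many steps of length at least $\eta$. Finally, if $\X$ is totally disconnected, the bounded sequence $\{\bs{x}_n\}$ has exactly one accumulation point and so converges.
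\end{proof}

\begin{proof}[Proof of Theorem \ref{conc}]
Let $B$ be the event in \eqref{conch}. On $B\cap E_{N+1}$ we have $g(\bs{x}_n)>\epsilon$ for all $n\le N$. So \eqref{master}, with $N+1$ in place of $N$, gives
\[
\frac{r^2}{b_{N+1}}\PP(B\setminus E_{N+1})+2\epsilon S_N\,\PP(B\cap E_{N+1})\le R_{N+1}.
\]
The left side is at least $\min\{r^2/b_{N+1},2\epsilon S_N\}\,\PP(B)$, which proves \eqref{conch}.

(i) Apply \eqref{conch} with $h=\zeta(f-f^*)$ on $N_r(\X)$ and tolerance $\zeta\epsilon$, and use $S_N\ge Na_N/b_\infty$.

(ii) By Proposition \ref{hess}, it is enough to treat LRSI. Let $e_n:=\E[d_n^2\I_{E_n}]\le r^2$. Since $E_{n+1}\subset E_n$ and $g(\bs{x}_n)\ge\mu d_n^2$ on $E_n$, inequality \eqref{drift} gives
\[
e_{n+1}\le(1-2\mu a_n)e_n+\kappa^2a_n^2 .
\]
We solve this recursion, which is of the type studied by Chung \cite{Chung}, by induction. We have $a_n\to0$, $na_n\to\infty$ and $a_n-a_{n+1}\le\beta a_n/n$. So there is $n_0$ such that $2\mu a_n\le1$ and $a_n-\mu a_n^2\le a_{n+1}$ for $n\ge n_0$. Put $M:=\max\{\kappa^2/\mu,\,r^2/a_{n_0}\}$. Then $e_n\le Ma_n$ for $n\le n_0$. If this bound holds for some $n\ge n_0$, then
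\[
e_{n+1}\le(1-2\mu a_n)Ma_n+\mu Ma_n^2=M(a_n-\mu a_n^2)\le Ma_{n+1},
\]
so it holds for all $n$.

On $E_N$, the segment from $\bs{x}_N$ to a nearest point of $\X$ lies in $N_r(\X)$. Integrating $\nabla f$ along it gives $f(\bs{x}_N)-f^*\le L_rd_N^2/2$. By Markov's inequality and Theorem \ref{main}(i),
\[
\PP\{f(\bs{x}_N)-f^*>\epsilon\}\le\frac{L_re_N}{2\epsilon}+\PP(E_N^c)\le\frac{L_rMa}{2\epsilon N^\beta}+C_N.\qedhere
\]
\end{proof}

\section{Summary and Discussions}

Under the NNS condition, inequality \eqref{master} yields the stability bound, the basic concentration inequality and the finiteness of the series \eqref{series}. Convergence to the set of minima is then a deterministic consequence. The argument bounds the length of the path outside each neighborhood of $\X$, but not the motion along $\X$. Proposition \ref{counter} shows that this motion can continue forever, even for a smooth loss, a convex set of minima and exact gradients. Convergence to a single minimum therefore needs an additional hypothesis.

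\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{hess}]
For $\bs{z}\in\X$, the matrix $\nabla^2f(\bs{z})$ is positive semidefinite. Its kernel contains the tangent space of $\X$ because $\nabla f=0$ on $\X$, and equals it by the rank condition. By compactness, there is $\mu>0$ with $(\nabla^2f(\bs{z})\bs{v},\bs{v})\ge2\mu\|\bs{v}\|^2$ for all $\bs{z}\in\X$ and all $\bs{v}$ normal to $\X$ at $\bs{z}$.

Take $r$ so small that $N_r(\X)\subset U$ and $\|\nabla^2f(\bs{z}+\bs{v})-\nabla^2f(\bs{z})\|\le\mu$ in operator norm whenever $\bs{z}\in\X$ and $\|\bs{v}\|\le r$. For $\bs{x}\in N_r(\X)$ and $\bs{z}\in\Pi_{\X}(\bs{x})$, the vector $\bs{v}=\bs{x}-\bs{z}$ is normal to $\X$ at $\bs{z}$. Therefore
\[
(\nabla f(\bs{x}),\bs{v})=\int_0^1\big(\nabla^2f(\bs{z}+t\bs{v})\bs{v},\bs{v}\big)\,dt\ge\mu\|\bs{v}\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
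(i) On bounded sets, the derivatives of order $p$ of the $j$-th summand in \eqref{example} are $\mathcal{O}(4^{pj}/j!)$. Hence $f\in C^\infty$. All terms are non-negative, and they vanish simultaneously exactly on $\X$. We have
\begin{align*}
\partial_uf&=2u\,\phi'(u^2-1)+2\sum_{j\ge1}\frac{\psi(4^jy)}{j!}\big(u-(-1)^j\big),\\
\partial_yf&=2y\,\phi'(y^2)+\sum_{j\ge1}\frac{4^j\psi'(4^jy)}{j!}\big(u-(-1)^j\big)^2 .
\end{align*}
The last series is non-negative and vanishes for $y\le0$, so $y\,\partial_yf>0$ for $y\ne0$. For $|u|>1$, the derivative $\partial_uf$ is non-zero and has the sign of $u$. The point of $\X$ nearest to $(u,y)$ is $(\bar u,0)$, where $\bar u=\max\{-1,\min\{u,1\}\}$. Thus $h:=(u-\bar u)\,\partial_uf+y\,\partial_yf$ has the stated properties.

\medskip
(ii) Write $\bs{x}_n=(u_n,y_n)$, and suppose that $|u_n|\le1$ and $0<y_n\le1$. Then $\phi'(u_n^2-1)=0$ and $2a_n\sum_{j\ge1}1/j!\le(e-1)/2<1$, so $u_{n+1}$ is a convex combination of $u_n$, $1$ and $-1$. Also $0<\partial_yf(\bs{x}_n)\le L_ry_n$, so
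\begin{equation}\label{ydec}
\tfrac34y_n\le y_{n+1}<y_n .
\end{equation}
By induction, the path stays in $[-1,1]\times(0,1]$ and \eqref{ydec} holds for all $n$. The path is therefore stable, and Theorem \ref{main} gives $y_n\to0$.

Fix $k\ge1$. Let $m_k$ be the first index $n$ with $y_n\le2\cdot4^{-k}$, and $n_k$ the first with $y_n<4^{-k}$. Since $y_1=1$, we have $m_k\ge2$, and \eqref{ydec} gives $y_{m_k}>\frac32\cdot4^{-k}$. For $m_k\le n<n_k$, we have $4^jy_n\le\frac12$ if $j<k$ and $4^jy_n\ge1$ if $j\ge k$. All the $\psi'(4^jy_n)$ then vanish, and
\begin{equation}\label{strip}
\partial_uf(\bs{x}_n)=2\sum_{j\ge k}\frac{u_n-(-1)^j}{j!},\qquad
\partial_yf(\bs{x}_n)=2y_n^{-3}e^{-1/y_n^2}\le2\cdot64^ke^{-16^k/4}.
\end{equation}
During these steps $y_n$ decreases by more than $\frac12\cdot4^{-k}$. Hence
\[
T_k:=\sum_{n=m_k}^{n_k-1}a_n\ge\frac{e^{16^k/4}}{4\cdot256^k},\qquad\text{and so}\qquad\frac{T_k}{k!}\to\infty .
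\]

Let $v_n:=|u_n-(-1)^k|=1-(-1)^ku_n\in[0,2]$. In the formula for $\partial_uf$ in \eqref{strip}, separate the term $j=k$, and bound the others using $|u_n-(-1)^j|\le2$ and $\sum_{j>k}1/j!\le1/(k\cdot k!)$. This gives
\[
v_{n+1}-\frac2k\le\Big(1-\frac{2a_n}{k!}\Big)\Big(v_n-\frac2k\Big),\qquad m_k\le n<n_k .
\]
The factors $1-2a_n/k!$ are positive, so we may iterate to obtain
\[
|u_{n_k}-(-1)^k|\le\frac2k+2e^{-2T_k/k!}\longrightarrow0\qquad(k\to\infty).
\]
Since every $y_n$ is positive, $n_k\to\infty$. Thus $(1,0)$ and $(-1,0)$ are both accumulation points. By Theorem \ref{main}, the accumulation points form a connected subset of $\X$, which must then be all of $\X$.
\end{proof}

\end{document}
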